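\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\fix}{fix}

\title{A Warm-Start Proof of Contextual Equivalence\\ for Contractive Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

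\begin{abstract}
Error bounds for modular decision systems are usually built from one estimate for each kind of wiring. This paper gives a simpler proof of the contextual equivalence theorem in Zhang's feedback semantics for reinforcement learning: changing one component of a guarded circuit by $\varepsilon$ changes the circuit's value by at most $L\varepsilon/(1-\kappa)$, where $L$ is the context gain and $\kappa$ the closed-loop modulus. Composition, tensoring, trace, and the final fixed point all solve an equation of the same form. Iterating one circuit's equation from the other circuit's solution produces a path between their outputs, and the triangle inequality along this path proves the theorem with its original constant. The same argument needs a certificate for only one circuit and compares the components at only one continuation. A finite Markov chain attains the bound at every depth of nested feedback.
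\end{abstract}

\section{Introduction}
\label{sec:intro}

In discounted reinforcement learning, the value of a policy is the fixed point of a contraction and can be computed by iteration from any initial guess \citep{banach,puterman}. Zhang \citep{zhang} extends this picture to circuits assembled from open components by composition, tensoring, and guarded feedback. The main quantitative theorem of that semantics \citep[Theorem~5.8]{zhang} says that if two components $\sM,\sN$ are within $\varepsilon$ of each other, then in every admitted one-hole context $\cC$,
\[
\|V_{\cC[\sM]}-V_{\cC[\sN]}\|_\infty\le \frac{L(\cC)}{1-\kappa(\cC)}\,\varepsilon .
\]
We show that the freedom to choose the initial guess already yields this bound.

The idea is to \emph{start the iteration for $\sN$ at the solution for $\sM$}. Every layer of a context sends an input $q(w)$ to the map $f$ inside it, solves $w=f(q(w))$, and reports an output $p(w)$. If $w$ solves this equation for a nearby map $f'$, then the first iteration for $f$ moves $w$ by at most the distance between $f$ and $f'$. Every later move is an image of the first. Adding up the moves bounds the change in the output.

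The only earlier proof known to us is Zhang's. It is a structural induction with an estimate for each constructor. At a trace node it bounds the distance between the two feedback fixed points in terms of itself, solves that inequality, and transfers the result to the outputs \citep[Lemma~5.7]{zhang}. A separate stability lemma treats the outer loop \citep[Lemma~5.4]{zhang}, and a third fixed-point comparison supplies the rule for computing $\kappa$. Here one telescoping sum replaces all of these estimates.

The ingredients are classical. Summing the steps of an orbit is Banach's argument \citep{banach}, and the version with summable Lipschitz constants of the iterates is due to Weissinger \citep{weissinger}. Isolating an uncertain block in a feedback loop is the linear fractional viewpoint of robust control \citep{zdg}. In semantics, the closest work is the quantitative fixed-point logic of Mardare, Panangaden, and Plotkin \citep{mpp}. For nonexpansive operations, it turns a residual $\varepsilon$ of an $a$-contractive equation into an error $\varepsilon/(1-a)$, and it is applied there to the Bellman equation. Sensitivity of recursive programs is studied in \citep{aghkc}, and guarded traces in \citep{gs}. Our contribution is to apply the orbit estimate \emph{through the output map} $p$, so that it covers every layer at once and returns exactly Zhang's constants.

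\begin{itemize}
\item \textbf{Traced Bellman semantics.} For completeness, we recover the identification of policy evaluation with a guarded trace \citep[Theorem~4.7]{zhang} by the textbook iteration from zero.
\item \textbf{Contextual equivalence.} We prove the contextual bound in full, for nonlinear side maps and arbitrarily nested traces, from a single inequality.
\item \textbf{One-sidedness and sharpness.} We observe that the proof uses weaker hypotheses than the theorem states, and we show that its constant is attained.
\end{itemize}

Sections~\ref{sec:motivation} and~\ref{sec:prelim} give the guiding principles and the inequality. Sections~\ref{sec:bellman} and~\ref{sec:context} state the two theorems. Sections~\ref{sec:extensions}--\ref{sec:example} contain the extension, the limitations, and the example. Appendix~\ref{app:proofs} proves every statement without using any result of \citep{zhang}.

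\section{Background and Motivation}
\label{sec:motivation}

Two observations guide the proof.

\textbf{Loop principle.} Wiring without feedback is a loop whose iteration stops after one step. It therefore needs no estimate of its own.

\textbf{Warm-start principle.} An iteration that converges from every point can be started at the perturbed solution. The error is then at most the distance its output travels. This explains the two constants in the theorem, which are the series
\[
1+\frac{\beta}{1-\alpha}=1+\beta+\beta\alpha+\beta\alpha^2+\cdots,
\qquad
\frac1{1-\kappa}=1+\kappa+\kappa^2+\cdots.
\]

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Standing conventions.}
Value spaces are nonempty complete metric spaces. Products carry the maximum metric, $(f\otimes g)(x_1,x_2):=(f(x_1),g(x_2))$, and $I=\{\star\}$. For maps of the same type, $d_\infty(f,f'):=\sup_x d(f(x),f'(x))$. The intended examples are the Banach space $\cB(S)$ of bounded measurable real functions on $S$ with the sup norm, its closed balls, and finite products of these.

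We use Banach's theorem \citep{banach} in the following form: a self-map $h$ of a nonempty complete metric space with $\Lip(h)<1$ has a unique fixed point $\fix h$, and $h^n(z)\to\fix h$ for every $z$.

\begin{definition}[Guarded trace]
\label{def:trace}
A map $f=(f_Y,f_Z):X\times Z\to Y\times Z$ is \emph{guarded} if $\sup_x\Lip(f_Z(x,\cdot))<1$. In that case
\[
\Tr^Z(f)(x):=f_Y(x,z_x),\qquad z_x:=\fix f_Z(x,\cdot).
\]
\end{definition}

\begin{lemma}[Length of an observed orbit]
\label{lem:orbit}
Let $H:W\to W$ and $p:W\to Y$ satisfy $\Lip(p\circ H^n)\le c_n$ for $n\ge0$, with $\sum_n c_n<\infty$. If $p(H^nw)\to y$, then
\begin{equation}
\label{eq:orbit}
d(p(w),y)\le\sum_{n\ge0}d\big(p(H^nw),p(H^{n+1}w)\big)\le\Big(\sum_{n\ge0}c_n\Big)\,d(w,Hw).
\end{equation}
\end{lemma}

\section{Value Iteration and Traced Bellman Semantics}
\label{sec:bellman}

Let $S,A,R$ be standard Borel spaces of states, actions, and reward signals. Let $K$ be a Markov kernel from $S\times A$ to $S\times R$, let $\pi$ be a policy kernel from $S$ to $A$, and let $\gamma\in(0,1)$. Fix a measurable $\rho:R\to\R$ with $|\rho|\le R_{\max}$. With $K^\pi(\cdot\mid s):=\int K(\cdot\mid s,a)\,\pi(da\mid s)$, the Bellman transformer and the discounted return are
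\[
(\cT V)(s):=\int\big(\rho(r)+\gamma V(s')\big)\,K^\pi(d(s',r)\mid s),
\qquad
V^\pi(s):=\E_s\sum_{t\ge0}\gamma^t\rho(r_t),
\]
where $s_0=s$ and $(s_{t+1},r_t)\sim K^\pi(\cdot\mid s_t)$.

\begin{theorem}[Policy evaluation as a trace]
\label{thm:bellman}
The map $f_\pi:I\times\cB(S)\to\cB(S)\times\cB(S)$ given by $f_\pi(\star,V):=(\cT V,\cT V)$ is guarded, and $\Tr^{\cB(S)}(f_\pi)(\star)=\fix\cT=V^\pi$.
\end{theorem}

This follows by iterating from zero. The next section changes the starting point.

\section{Context Layers and Contextual Equivalence}
\label{sec:context}

From now on we identify a component with its transformer, which may be any map between value spaces. Since the hole occurs once, a context is a list of operations applied to it from the inside out.

\subsection{Contexts as lists of layers}

\begin{definition}[Context, certificate, and gain]
\label{def:context}
A \emph{layer} is one of the operations
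\[
f\mapsto g\circ f,\qquad f\mapsto f\circ g,\qquad f\mapsto f\otimes g,\qquad f\mapsto g\otimes f,\qquad f\mapsto\Tr^Z(f),
\]
where $g$ is a fixed side map. A \emph{context} $\cC$ is a well-typed list of layers $\Phi_1,\dots,\Phi_m$, with $m\ge0$. Plugging in $\sN$ gives the maps $f_0:=\sN$, $f_j:=\Phi_j[f_{j-1}]$, and $\cC[\sN]:=f_m$.

A \emph{certificate} for $\sN$ provides the following constants and assigns a gain $\ell_j$ to each layer.
\begin{itemize}
\item \textbf{Left composition.} A bound $\Lip(g)\le\lambda$. The gain is $\ell_j:=\lambda$.
\item \textbf{Right composition or tensor.} No constant is needed, and $\ell_j:=1$.
\item \textbf{Trace.} Bounds $\Lip(f_Z(x,\cdot))\le\alpha<1$ and $\Lip(f_Y(x,\cdot))\le\beta$ for all $x$, where $f=f_{j-1}$. The gain is $\ell_j:=1+\beta/(1-\alpha)$.
\end{itemize}
The \emph{context gain} is $L(\cC):=\ell_1\cdots\ell_m$.
\end{definition}

Every certified admitted context of \citep[Definition~5.5]{zhang} has this form, with the invariant balls as value spaces, and $L(\cC)$ is the constant generated by the structural rules given there. The certificates in that paper contain further data, which the next theorem does not need.

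\subsection{The contextual bound}

\begin{theorem}[Contextual equivalence]
\label{thm:main}
Let $\sM,\sN$ have the same type and a common certificate in $\cC$, and let $d_\infty(\sM,\sN)\le\varepsilon$. Then $d_\infty(\cC[\sM],\cC[\sN])\le L(\cC)\,\varepsilon$. If $\cC[\sM]$ and $\cC[\sN]$ are self-maps of a common value space with Lipschitz constants at most $\kappa<1$, then their fixed points satisfy
\[
d\big(V_{\cC[\sM]},V_{\cC[\sN]}\big)\le\frac{L(\cC)}{1-\kappa}\,\varepsilon .
\]
\end{theorem}

On balls of $\cB(S)$ this is \citep[Theorem~5.8]{zhang}. The proof treats the final fixed point as one more layer, applies Lemma~\ref{lem:orbit} to an arbitrary layer, and multiplies the gains.

As in the original statement, the modulus $\kappa$ is a hypothesis. To compute one, multiply Lipschitz constants under composition, take their maximum under tensoring, and use the following rule from \citep[Lemma~5.7]{zhang} at a trace. It comes from the same orbit, started at the solution for a different input.

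\begin{proposition}[Modulus of a trace]
\label{prop:modulus}
Let $f:X\times Z\to Y\times Z$ have constants $\alpha,\beta$ as in Definition~\ref{def:context}. If $\Lip(f_Y(\cdot,z))\le a$ and $\Lip(f_Z(\cdot,z))\le\eta$ for all $z$, then $\Lip(\Tr^Z(f))\le a+\beta\eta/(1-\alpha)$.
\end{proposition}

\section{Extensions}
\label{sec:extensions}

In the proof, the circuit containing $\sM$ only supplies starting points. Its constants play no role, and neither does the behavior of $\sM$ at continuations that it does not receive.

\begin{corollary}[One certificate and one continuation]
\label{cor:local}
Suppose that $\sN$ has a certificate in $\cC$ and that $\cC[\sN]$ is a $\kappa$-contraction. Let $\sM$ be any map of the same type for which $\cC[\sM]$ is defined, and let $V$ be any fixed point of $\cC[\sM]$. If $v$ is the input that reaches the hole when $\cC[\sM]$ is evaluated at $V$ with all its feedback equations solved, then
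\[
d\big(V,V_{\cC[\sN]}\big)\le\frac{L(\cC)}{1-\kappa}\,d\big(\sM(v),\sN(v)\big).
\]
\end{corollary}

\section{Scope and Limitations}
\label{sec:limitations}

The statements of Theorems~\ref{thm:bellman} and~\ref{thm:main} and of Proposition~\ref{prop:modulus} are Zhang's, and the original proofs are elementary. The simplification is that one estimate does the work of several. Since $L(\cC)$ is defined layer by layer, our proof still lists the layers and takes a product over them. We claim no novelty for the proof of Theorem~\ref{thm:bellman}, and we do not revisit the abstraction and contract results of \citep{zhang}.

\section{A Minimal Example and Sharpness}
\label{sec:example}

Take $S=\{0,\dots,k\}$ and a single action. Fix positive probabilities $\theta_0,\dots,\theta_k$ with sum one, and put $\Theta_j:=\theta_0+\dots+\theta_j$. From state $s$, draw $\xi\sim\theta$ and move to $\max(s,\xi)$. Let $\sN$ and $\sM$ be the Bellman transformers of this chain with constant rewards $0$ and $\varepsilon>0$. Both preserve the ball of radius $\varepsilon/(1-\gamma)$, which is a product of $k+1$ intervals, and $d_\infty(\sM,\sN)=\varepsilon$. Let $\cC$ trace out the coordinates $k,k-1,\dots,1$ in turn.

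\begin{proposition}[Equality at every depth]
\label{prop:sharp}
These components have a common certificate and a common modulus $\kappa<1$ for which
\[
|V_{\cC[\sM]}-V_{\cC[\sN]}|=\frac{L(\cC)}{1-\kappa}\,\varepsilon=\frac{\varepsilon}{1-\gamma}.
\]
\end{proposition}

Thus the bound can be exact for ordinary Bellman transformers, however many traces are nested.

\appendix

\section{Proofs}
\label{app:proofs}

Sections~\ref{app:orbit} and~\ref{app:main} together form the whole proof of the contextual equivalence theorem.

\subsection{Proof of Lemma~\ref{lem:orbit}}
\label{app:orbit}
\begin{proof}
Apply the triangle inequality along $p(w),p(Hw),p(H^2w),\dots$ and pass to the limit. The $n$th summand is the distance between the images of $w$ and $Hw$ under $p\circ H^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bellman}}
\begin{proof}
Integration against a Markov kernel preserves bounded measurability and does not increase the sup norm. Hence $\cT$ is a $\gamma$-contraction of $\cB(S)$, the map $f_\pi$ is guarded, and its trace is $\cT(\fix\cT)=\fix\cT=\lim_n\cT^n0$. By the Markov property, $(\cT^n0)(s)=\E_s\sum_{t<n}\gamma^t\rho(r_t)$. This is within $\gamma^nR_{\max}/(1-\gamma)$ of $V^\pi(s)$, so the limit is $V^\pi$.
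\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Let $f_j$ and $f'_j$ be the maps obtained from $\sN$ and $\sM$ after $j$ layers. For the second assertion, append the layer $\Phi_{m+1}[f](\star):=\fix f$, with $\ell_{m+1}:=1/(1-\kappa)$.

Fix $j$ and an input $x$ of $f_j$, and write $f:=f_{j-1}$ and $f':=f'_{j-1}$. With $q$ and $p$ as in the table, the definition of the layer says that $f'_j(x)=p(w)$, where $w$ solves $w=f'(q(w))$.
\[
\begin{array}{llll}
\toprule
\Phi_j[f] & q(w) & p(w) & c_0,\ c_1,\ c_2,\ \dots\\
\midrule
g\circ f & x & g(w) & \lambda,\ 0,\ 0,\ \dots\\
f\circ g & g(x) & w & 1,\ 0,\ 0,\ \dots\\
f\otimes g & x_1 & (w,g(x_2)) & 1,\ 0,\ 0,\ \dots\\
g\otimes f & x_2 & (g(x_1),w) & 1,\ 0,\ 0,\ \dots\\
\Tr^Z(f) & (x,w_Z) & w_Y & 1,\ \beta,\ \beta\alpha,\ \beta\alpha^2,\ \dots\\
\fix f & w & w & 1,\ \kappa,\ \kappa^2,\ \dots\\
\bottomrule
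\end{array}
\]
Put $H:=f\circ q$. Then $p\circ H^n$ is $c_n$-Lipschitz and converges pointwise to the constant $f_j(x)$. Indeed, in the first four rows $p\circ H^n$ equals this constant for $n\ge1$. In the last two rows we have, respectively,
\begin{equation}
\label{eq:iterates}
p(H^{n+1}u)=f_Y\big(x,h^n(u_Z)\big)\ \text{ with } h:=f_Z(x,\cdot),
\qquad\text{and}\qquad
p(H^nu)=f^n(u),
\end{equation}
which give the stated constants and, by Banach's theorem, the limit.

In every row $\sum_nc_n=\ell_j$. Lemma~\ref{lem:orbit}, started at the solution $w$ for $f'$, therefore gives
\begin{equation}
\label{eq:layer}
d\big(f'_j(x),f_j(x)\big)\le\ell_j\,d(w,Hw)=\ell_j\,d\big(f'_{j-1}(q(w)),f_{j-1}(q(w))\big).
\end{equation}
So layer $j$ multiplies $d_\infty$ by at most $\ell_j$. The products over $j\le m$ and over $j\le m+1$ give the two assertions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:modulus}}
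\begin{proof}
Take $H$ and $p$ from the trace row at input $x$, and start at $w:=f(x',z_{x'})$, so that $w_Z=z_{x'}$. The sequence $p(H^nw)$ runs from $\Tr^Z(f)(x')$ to $\Tr^Z(f)(x)$. Its first step has length at most $a\,d(x,x')$. Since $d(w_Z,h(w_Z))\le\eta\,d(x,x')$, formula~\eqref{eq:iterates} bounds the later steps by $\beta\alpha^n\eta\,d(x,x')$ for $n=0,1,\dots$. Sum these using the first inequality of~\eqref{eq:orbit}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}
\begin{proof}
Set $f'_{m+1}(\star):=V$. The only facts about the primed maps used in~\eqref{eq:layer} are $w=f'_{j-1}(q(w))$ and $f'_j(x)=p(w)$, and these still hold. Start with $x_{m+1}:=\star$, and let $x_{j-1}$ be the point $q(w)$ for layer $j$ at input $x_j$. Then $x_m=V$ and $x_0=v$. Chaining~\eqref{eq:layer} at these inputs proves the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
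\begin{proof}
Let $c\in\{0,\varepsilon\}$ be the reward. We claim that when coordinates $0,\dots,j$ remain, the circuit is
\[
V\longmapsto\Big(b_j+\gamma\Theta_iV(i)+\gamma\sum_{i<l\le j}\theta_lV(l)\Big)_{0\le i\le j}
\]
for a constant $b_j$. This holds for $j=k$, with $b_k=c$. If it holds for some $j\ge1$, the feedback equation for coordinate $j$ has the constant solution $b_j/(1-\gamma\Theta_j)$. Substituting it gives the claim for $j-1$, with
\[
b_{j-1}=\Big(1+\frac{\gamma\theta_j}{1-\gamma\Theta_j}\Big)b_j=\frac{1-\gamma\Theta_{j-1}}{1-\gamma\Theta_j}\,b_j .
\]
For both rewards this trace has $\alpha=\gamma\Theta_j$ and $\beta=\gamma\theta_j$, so the displayed factor is its gain. It also has $\eta=0$ and $a=\gamma\Theta_{j-1}<1$, so it is admitted in the sense of \citep{zhang}. The gains telescope to $L(\cC)=(1-\gamma\Theta_0)/(1-\gamma)$. The final map is $V\mapsto L(\cC)\,c+\kappa V$ with $\kappa=\gamma\Theta_0$, and its fixed point is $L(\cC)\,c/(1-\kappa)=c/(1-\gamma)$.
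\end{proof}

\end{document}
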